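# Delay Limits for Multiclass FIFO with Dependent Poisson Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

A FIFO queue fed by independent Poisson classes has a mean waiting time of order $1/(1-\rho)$ at load $\rho$. For dependent classes, upper bounds are known, but the least delay that dependence permits does not appear to have been studied. We determine its order over all jointly stationary couplings of finitely many classes, each having Poisson arrivals and i.i.d. service times with an exponential moment. Let $\sigma_1\ge\dots\ge\sigma_N$ be the standard deviations of the work that the classes bring per unit time. The least mean virtual waiting time is of order $1/(1-\rho)$, $\log\frac1{1-\rho}$ or $1$, according as $\sigma_1$ is greater than, equal to or less than $\sigma_2+\dots+\sigma_N$. In the last case, one coupling gives an exponential delay tail even at load one. In particular, three identically distributed Poisson classes can load a server fully with finite mean virtual waiting time, while two Poisson classes never can.

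## 1 Introduction

In multiclass FIFO, several streams of customers share one queue and are served in order of arrival. Often the law of each stream is known but their joint law is not, as when the streams come from a common application. Jiang and Misra [1] proved delay bounds for this situation. One of their examples, denoted $M^*/D/1$, has Poisson classes with constant service times and unspecified dependence between the classes. Their bound holds whatever the dependence is, and they left the use of dependence information for later work.

This raises the question of how much dependence can help. Each class, observed alone, must remain exactly Poisson. It therefore has arbitrarily long bursts and gaps, and its work over a period of length $t$ fluctuates by order $\sqrt t$. The classes may nevertheless offset one another. We ask how completely they can do so, and in particular whether the delay must diverge as the load tends to one.

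The available results do not answer this. Under negative dependence assumptions, bounds for independent flows have been shown to remain valid [2], but they keep the order $1/(1-\rho)$. Stability at load one is known for certain scheduled traffic [3], where the arrivals are a perturbed periodic sequence by assumption.

We show that the answer depends on the sign of
$$\Delta=\sigma_1-(\sigma_2+\dots+\sigma_N),$$
where $\sigma_n^2$ is the variance of the work of class $n$ per unit time and $\sigma_1$ is the largest of the $\sigma_n$. For service times with an exponential moment, the infimum of the mean virtual waiting time over jointly stationary couplings behaves as follows when $\rho\to1$.

| Case | Least mean virtual waiting time | Identically distributed classes |
|---|---|---|
| $\Delta>0$ | $\sim \Delta^2/(2(1-\rho))$ | $N=1$ |
| $\Delta=0$ | $\Theta\big(\log\frac1{1-\rho}\big)$ | $N=2$ |
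| $\Delta<0$ | bounded, also at $\rho=1$ | $N\ge3$ |

The first row follows from classical tools. The other two are the main contribution. For them we determine the order of growth but not the best constants.

Section 2 explains why existing methods do not give the last two rows. Section 3 states and proves the results. Section 4 gives examples, including a criterion for matching Poisson processes to a lattice. Three lemmas are proved in the Appendix.

## 2 Difficulties

Three approaches suggest themselves. Each has a limitation.

### 2.1 Common-Shock Models

The usual way to make Poisson processes dependent is to let them share some arrivals. All classes are then Poisson with respect to one common filtration, and no coupling with this property improves on independence.

To see this, use the notation of Section 3.1 with $\varepsilon>0$. Each class then sees time averages. Setting the mean drift of $V_\varepsilon^2$ to zero shows that $2\varepsilon E[V_\varepsilon]$ equals the mean sum of squared jumps of the total input per unit time. This is at least $\sum_n\sigma_n^2$, its value under independence. A useful coupling must therefore let the joint past predict a class, although the class's own past cannot.

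### 2.2 Joint Mixability

Distributions are *jointly mixable* if they can be coupled to have a constant sum [4, 5]. Normal distributions are jointly mixable exactly when no standard deviation exceeds the sum of the others, which suggests the role of $\Delta$.

However, the amounts of work that Poisson classes bring in a time slot are never jointly mixable, because they are nonnegative and unbounded. One can couple them in an extreme way over a fixed horizon, as in [6]. Repeating such a coupling independently in successive slots leaves a residual random walk, and the delay is again of order $1/(1-\rho)$. The residuals must cancel across slots while each class stays independent across slots. The extremely negatively dependent sequences of [7] do have bounded centered partial sums, but only their one-dimensional marginals are prescribed.

A difference between two and three dependent summands also appears in recent work on sums of Gaussian vectors [8, 9]. Those results concern Gaussian marginals and are not used here.

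### 2.3 Strong Approximation

The Komlós–Major–Tusnády (KMT) theorem [10] replaces each class by a Brownian motion with logarithmic error. When $\Delta\le0$, the Brownian motions can be made to cancel, which gives a logarithmic delay bound. This argument cannot distinguish $\Delta=0$ from $\Delta<0$.

The classical reason that the KMT error cannot be reduced is the occurrence of rare bursts [11]. That argument concerns the largest error over a long period and gives no growing lower bound on the mean delay. The same bursts occur when $\Delta<0$, where the mean delay can be bounded. Our lower bound for $\Delta=0$ uses the skewness of the classes instead, which forces a fixed amount of backlog at each dyadic time scale.

## 3 Main Results

### 3.1 System Model and Notation

There are $N$ classes. Class $n$ is a Poisson process on $\mathbb R$ of rate $\lambda_n>0$, independently marked with i.i.d. service times distributed as $Y_n>0$. Throughout, we assume that $E[e^{\theta Y_n}]<\infty$ for some $\theta>0$. A *coupling* is a joint law of the $N$ marked processes that has these marginals and is invariant under common time shifts.

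We normalize the rates so that $\sum_n\lambda_nE[Y_n]=1$. Let $\sigma_n^2=\lambda_nE[Y_n^2]$, order the classes so that $\sigma_1\ge\dots\ge\sigma_N$, and put
$$\Delta=\sigma_1-\sum_{n\ge2}\sigma_n,\qquad S=\sum_n\sigma_n .$$
Let $A_n(s,t)$ be the total service time of the class $n$ customers arriving in $(s,t]$. Define
$$X_n(s,t)=A_n(s,t)-\lambda_nE[Y_n](t-s),\qquad X=\sum_nX_n .$$

The system at load $\rho\in(0,1]$ is obtained by multiplying all arrival times by $1/\rho=1+\varepsilon$ and serving at unit rate. Its stationary virtual waiting time, indexed by the original clock, is
$$V_\varepsilon(t)=\sup_{s\le t}\,[X(s,t)-\varepsilon(t-s)] .$$
We write $V_\varepsilon=V_\varepsilon(0)$. It is nonincreasing in $\varepsilon$, and $\varepsilon=0$ is full load.

A customer arriving at $t$ has delay at most $V_\varepsilon(t)$, however ties are broken. We write $D_n$ for the delay of a typical class $n$ customer, that is, under the Palm distribution.

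Let $\underline V(\varepsilon)$ and $\overline V(\varepsilon)$ be the infimum and supremum of $E[V_\varepsilon]$ over all couplings. The letters $c,C$ denote positive constants that may change from line to line. They may depend on the classes but not on $\varepsilon$. Finally, $x_+=\max(x,0)$, $x_-=\max(-x,0)$, and $\mathcal N$ is the standard normal distribution function.

We use one geometric fact: positive numbers are the lengths of planar vectors with sum zero exactly when none exceeds the sum of the others.

### 3.2 Delay Bounds for Arbitrary $\Delta$

We first locate both extremes up to a logarithmic term. This needs a stationary form of the KMT theorem, proved in Appendix A.

**Lemma 1.** *Let $v_1,\dots,v_N\in\mathbb R^2$ satisfy $|v_n|=\sigma_n$, and let $0<\delta\le1/4$. There are a coupling and, on the same probability space, a standard planar Brownian motion $B$ such that for every $n$,*
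$$E\Big[\sup_{t\ge0}\big(|X_n(-t,0)-\langle v_n,B(t)\rangle|-\delta t\big)\Big]\le C\log\frac1\delta .$$

**Theorem 1.** *For $0<\varepsilon\le1/2$,*
$$\frac{(\Delta_+)^2}{2\varepsilon}\le\underline V(\varepsilon)\le\frac{(\Delta_+)^2}{2\varepsilon}+C\log\frac1\varepsilon,$$
$$\frac{S^2}{2\varepsilon}-C\log\frac1\varepsilon\le\overline V(\varepsilon)\le\frac{S^2}{2\varepsilon}.$$

*Proof.* For $\delta>0$,
$$E\Big[\sup_{t\ge0}\big(X_n(-t,0)-\delta t\big)\Big]=\frac{\sigma_n^2}{2\delta},\qquad E\Big[\sup_{t\ge0}\big(-X_n(-t,0)-\delta t\big)\Big]\le\frac{\sigma_n^2}{2\delta}. \tag{1}$$
The equality is the Pollaczek–Khinchine formula. The inequality follows from $E[e^{-\theta X_n(-t,0)}]\le e^{\theta^2\sigma_n^2t/2}$ and the supermartingale maximal inequality at $\theta=2\delta/\sigma_n^2$.

Divide the spare capacity $\varepsilon$ into the shares $\varepsilon\sigma_n/S$. The equality in (1) then gives $E[V_\varepsilon]\le S^2/(2\varepsilon)$ for every coupling.

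If $\Delta>0$, put $u=\varepsilon/\Delta$. Then
$$X_1(-t,0)-\sigma_1ut=[X(-t,0)-\varepsilon t]+\sum_{n\ge2}[-X_n(-t,0)-\sigma_nut].$$
Taking suprema and applying (1) gives
$$\frac{\sigma_1}{2u}\le E[V_\varepsilon]+\sum_{n\ge2}\frac{\sigma_n}{2u},$$
so $E[V_\varepsilon]\ge\Delta^2/(2\varepsilon)$ for every coupling.

For the other two bounds, choose the $v_n$ so that $\gamma=|\sum_nv_n|$ equals $\Delta_+$ or $S$, respectively. Apply Lemma 1 with $\delta=\varepsilon^2/N$. A Brownian motion with variance $\gamma^2$ and drift $-a$ has mean supremum $\gamma^2/(2a)$. Hence
$$\frac{\gamma^2}{2(\varepsilon+\varepsilon^2)}-C\log\frac1\varepsilon\le E[V_\varepsilon]\le\frac{\gamma^2}{2(\varepsilon-\varepsilon^2)}+C\log\frac1\varepsilon .$$
Both fractions are within a constant of $\gamma^2/(2\varepsilon)$. ∎

### 3.3 Delay Bound for $\Delta<0$

When $\Delta<0$, the logarithm can be removed.

**Theorem 2.** *If $\Delta<0$, there are a coupling and constants $\theta,C>0$ such that, for all $\varepsilon\ge0$, all $\tau\ge0$ and every class $n$,*
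$$P\{V_\varepsilon>\tau\}\le Ce^{-\theta\tau},\qquad P\{D_n>\tau\}\le Ce^{-\theta\tau}.$$

In the construction, each class has a token bucket and pays tokens for the work it sends. Before each time slot, the classes redistribute tokens in a fair zero-sum game. Each class plays for high or low stakes with probabilities that depend on its bucket. These probabilities keep the bucket content independent of everything the class has sent. An invariant of this kind underlies Burke's theorem [12] and the criterion of Rogers and Pitman [13].

The next lemma supplies the game. Its proof is in Appendix B, and $*$ denotes convolution.

**Lemma 2.** *Suppose $\Delta<0$. Let $L$ be sufficiently large, and let $\mu_n$ be the law of $X_n(0,L)/\sqrt L$. There are probability laws $\nu_n^+,\nu_n^-$ on $\mathbb R$ and measures $\pi_n^+,\pi_n^-$ on $[0,\infty)$ with the following properties.*

*(a) For every $\omega\in\{+,-\}^N$, there is a random vector with marginals $\nu_1^{\omega_1},\dots,\nu_N^{\omega_N}$ whose coordinates sum to zero.*

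*(b) The measure $\pi_n=\pi_n^++\pi_n^-$ is a probability law, and $\int e^{x/2}\pi_n(dx)<\infty$.*

*(c) $\pi_n^+*\nu_n^++\pi_n^-*\nu_n^-=\pi_n*\mu_n$.*

*Proof of Theorem 2.* Start with independent bucket contents $q_n(0)\sim\pi_n$. Pass from step $k-1$ to step $k$ as follows, using fresh randomness each time.

1. Independently for each $n$, choose $\omega_n=\pm$ with probability $\frac{d\pi_n^\pm}{d\pi_n}(q_n(k-1))$.
2. Draw a zero-sum vector $(U_1,\dots,U_N)$ as in (a) for this $\omega$.
3. For each $n$, draw $(q_n(k),\xi_n(k))$ from the law $\pi_n\otimes\mu_n$ conditioned on its two coordinates having sum $q_n(k-1)+U_n$.

We claim that, for every $n$ and $k$,
$$(q_n(k),\xi_n(1),\dots,\xi_n(k))\sim\pi_n\otimes\mu_n^{\otimes k}. \tag{2}$$
Suppose this holds for $k-1$. Given the whole history up to step $k-1$, the law of $U_n$ is a mixture of $\nu_n^+$ and $\nu_n^-$ whose weights depend only on $q_n(k-1)$. Hence, given $\xi_n(1),\dots,\xi_n(k-1)$, the sum $q_n(k-1)+U_n$ has law $\pi_n^+*\nu_n^++\pi_n^-*\nu_n^-$. By (c), this law is $\pi_n*\mu_n$. Step 3 therefore produces a pair with conditional law $\pi_n\otimes\mu_n$, which proves (2).

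Since the game is zero-sum,
$$\sum_n\xi_n(k)=\sum_nq_n(k-1)-\sum_nq_n(k). \tag{3}$$

We next make the sequence $(q(k),\xi(k))_{k\ge1}$ stationary. The laws of its scalar coordinates do not depend on $k$, so the Cesàro averages of its shifted laws are tight. Any weak limit point is shift invariant. In that limit, $q_n(k)\sim\pi_n$, each sequence $\xi_n$ is i.i.d. with law $\mu_n$, and (3) still holds because it is a closed condition.

Extend the limit to all $k\in\mathbb Z$ and reverse time, setting
$$\zeta_n(k)=\sqrt L\,\xi_n(1-k),\qquad Q(k)=\sqrt L\sum_nq_n(-k)\ge0 .$$
Then $\sum_n\zeta_n(k)=Q(k)-Q(k-1)$. By (b) and Hölder's inequality, $Q(k)$ has an exponential moment.

Let $t_k=u+kL$, where $u$ is independent and uniform on $[0,L)$. Fill each slot $(t_{k-1},t_k]$ with class $n$ customers drawn from the marked Poisson law conditioned on $X_n(t_{k-1},t_k)=\zeta_n(k)$. Do this conditionally independently over slots and classes. Each sequence $\zeta_n$ is i.i.d. with the correct law, so each class has its prescribed marginal. The uniform offset makes the classes jointly stationary. We thus have a coupling.

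For $j\le k$, we have $X(t_j,t_k)=Q(k)-Q(j)\le Q(k)$. Enlarging an interval to whole slots cannot decrease its work, and adds at most $2L$ to its length. Therefore
$$V_\varepsilon(t)\le V_0(t)\le Q(k)+2L\qquad\text{for }t\in(t_{k-1},t_k].$$
It follows that $V^*=\sup_{0\le t\le L}V_0(t)\le Q(0)+Q(1)+2L$ has an exponential tail. This proves the first bound.

Let $K_n$ be the number of class $n$ arrivals in $(0,L]$. By the definition of the Palm distribution and the Cauchy–Schwarz inequality,
$$P\{D_n>\tau\}\le\frac{E[K_n;\,V^*>\tau]}{\lambda_nL}\le C\,P\{V^*>\tau\}^{1/2}.$$
This proves the second bound. ∎

### 3.4 Delay Bounds for $\Delta=0$

When $\Delta=0$, the Brownian approximations of the classes can cancel exactly. The classes themselves cannot.

**Theorem 3.** *If $\Delta=0$, then for $0<\varepsilon\le1/2$,*
$$c\log\frac1\varepsilon\le\underline V(\varepsilon)\le C\log\frac1\varepsilon .$$

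The lower bound must hold for every coupling, so we use a test function whose expectations involve one class at a time. Call $\Phi:\mathbb R^T\to\mathbb R$ *admissible* if it is concave, nondecreasing in each coordinate, and satisfies
$$\Phi(z_1+a,\dots,z_T+a)=\Phi(z_1,\dots,z_T)+a\qquad(a\in\mathbb R).$$
For a process $Z$, write $\Phi(Z)=\Phi(Z(1),\dots,Z(T))$. The next lemma is proved in Appendix C.

**Lemma 3.** *There are admissible functions $\Phi_K$ on $\mathbb R^{2^K}$, $K\ge1$, with the following property. Let $Z,Z'$ be centered compound Poisson processes whose Lévy measures $\Pi,\Pi'$ have finite fifth absolute moments and satisfy*
$$\int y^2\,\Pi(dy)=\int y^2\,\Pi'(dy)=1,\qquad\int y^3\,\Pi(dy)>\int y^3\,\Pi'(dy).$$
*Then $E[\Phi_K(Z')]-E[\Phi_K(Z)]\ge cK-C$, where $c,C>0$ depend only on $\Pi$ and $\Pi'$.*

*Proof of Theorem 3.* The upper bound is part of Theorem 1. For the lower bound, fix any coupling, and let $K=\lfloor\log_2(1/\varepsilon)\rfloor$ and $T=2^K$.

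Let $I(t)$ be the service capacity left unused in $(0,t]$. It is nondecreasing, and
$$V_\varepsilon(t)=V_\varepsilon+X(0,t)-\varepsilon t+I(t).$$
Since $E[V_\varepsilon]<\infty$ by Theorem 1, stationarity gives $E[I(T)]=\varepsilon T\le1$. Since $V_\varepsilon(t)\ge0$, we have $X(0,t)\ge-V_\varepsilon-I(T)$ on $[0,T]$. With $Z_n(t)=X_n(0,t)/\sigma_n$, this reads
$$Z_1(t)+\frac{V_\varepsilon+I(T)}{\sigma_1}\ge\sum_{n\ge2}\frac{\sigma_n}{\sigma_1}\,(-Z_n(t)),\qquad0\le t\le T.$$
Because $\Delta=0$, the right side is a convex combination. Admissibility therefore gives
$$\Phi_K(Z_1)+\frac{V_\varepsilon+I(T)}{\sigma_1}\ge\sum_{n\ge2}\frac{\sigma_n}{\sigma_1}\,\Phi_K(-Z_n).$$

The process $Z_1$ has positive jumps and each $-Z_n$ has negative jumps, so Lemma 3 applies to every pair $(Z_1,-Z_n)$. Taking expectations yields $E[V_\varepsilon]\ge cK-C$, with constants independent of the coupling. This proves the claim for small $\varepsilon$. For the remaining $\varepsilon\le1/2$, use $E[V_\varepsilon]\ge E[(A_1(-1,0)-3/2)_+]>0$. ∎

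## 4 Examples

This section applies the theorems to three basic settings.

### 4.1 Full Load

Since $V_0\ge V_\varepsilon$ for every $\varepsilon>0$, Theorems 1–3 give an exact criterion.

**Corollary 1.** *A coupling with $E[V_0]<\infty$ exists if and only if $\sigma_1<\sigma_2+\dots+\sigma_N$. None exists for $N\le2$. For identically distributed classes, one exists whenever $N\ge3$.*

For instance, take three identically distributed classes with exponential service times. If they are independent, the system is $M/M/1$ and is unstable at load one. Under the coupling of Theorem 2, each class has the same law as before, but the delay at load one has an exponential tail.

### 4.2 Unit Service Times

With unit service times, the criterion becomes a statement about point processes. A *schedule* is a bijection from the arrivals of all classes onto a randomly shifted copy of $\mathbb Z$ that assigns no arrival to an earlier time. We require it to be jointly stationary with the arrivals.

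**Corollary 2.** *Let $\lambda_1\ge\dots\ge\lambda_N>0$ have sum one. Poisson processes with these rates admit a coupling and a schedule with finite mean displacement if and only if*
$$\sqrt{\lambda_1}<\sqrt{\lambda_2}+\dots+\sqrt{\lambda_N}.$$
*In that case the displacement can be given an exponential tail.*

*Proof.* Take $Y_n=1$, so that $\sigma_n=\sqrt{\lambda_n}$. If the inequality holds, use Theorem 2 at $\varepsilon=0$. The balance equation in the proof of Theorem 3 gives $E[I(t)]=0$, so the server never idles. The departure times then form a shifted copy of $\mathbb Z$. Assign each arrival to its departure time.

Conversely, suppose a schedule has finite mean displacement. Let $M$ count the arrivals up to time $0$ that are assigned to times after $0$. By Little's law, $E[M]<\infty$. At most $t+1+M$ customers arrive in $(-t,0]$, so $V_0\le M+1$. Corollary 1 now gives the inequality. ∎

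Thus the points of a lattice can be moved backward by distances with an exponential tail, and then given three colors, so that each color class is exactly a Poisson process. With two colors, no stationary construction of this kind has finite mean displacement.

### 4.3 Multiclass $M^*/D/1$

Case 5 of [1] has two classes, with arrival rates of $10$ and $1$ per ms and service times of $0.08$ and $0.1$ ms. Its load is $0.9$. Independent classes give a mean virtual waiting time of $0.37$ ms. By Theorem 1, every coupling gives a value between $0.117$ and $0.623$ ms. Here $\Delta>0$, so if both rates are raised proportionally, no coupling avoids growth of order $1/(1-\rho)$.

Now replace the first class by two Poisson classes of rate $5$ per ms, which may depend on each other. Under independence, the queue is unchanged. The standard deviations, however, are now in the approximate ratio $0.179:0.179:0.1$, so $\Delta<0$. By Theorem 2, a single coupling keeps the mean delay bounded up to full load.

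## Appendix

### A Proof of Lemma 1

We use the KMT theorem [10] in the following form. A centered random walk $(S_k)$ whose steps have a moment generating function finite near zero can be coupled with a Brownian motion $\beta$ of the same variance so that, for integers $T\ge2$ and $x\ge0$,
$$P\Big\{\max_{k\le T}|S_k-\beta(k)|>C\log T+x\Big\}\le Ce^{-cx}.$$
Apply it to $X_n(0,k)$. The oscillations of $X_n$ and $\beta$ over unit intervals have exponential tails. Hence class $n$ on $(0,T]$ can be coupled with $\beta$ so that
$$M=\sup_{0\le s\le t\le T}|X_n(s,t)-\beta(t)+\beta(s)|$$
satisfies $E[M^2]\le C\log^2T$. Take $T=\lceil C_1\delta^{-2}\rceil$, with $C_1$ so large that $E[M]\le\delta T/2$ for every class.

Take a two-sided planar Brownian motion, and cut time into blocks of length $T$ with an independent uniform offset. In each block, draw class $n$ from the conditional law in the above coupling, given the projection of the Brownian increments on $v_n$. Make these draws conditionally independently. Each class is then a concatenation of independent Poisson blocks, and the classes are jointly stationary. Let $B(t)$ be the Brownian increment over $(-t,0]$.

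Fix $n$. Let $M_0,M_1,\dots$ be the errors in the block containing $0$ and in the successive earlier blocks. They are i.i.d. copies of $M$. If $(-t,0]$ meets block $k$, then $t\ge(k-1)T$. The supremum in the lemma is therefore at most
$$M_0+M_1+\sup_{k\ge1}\sum_{j=2}^k(M_j-\delta T).$$
By Kingman's inequality [14], a random walk with step mean $-a<0$ and step variance $b$ has mean supremum at most $b/(2a)$. The last term thus has mean at most $E[M^2]/(\delta T)\le C$. Since $E[M]\le C\log(1/\delta)$, the lemma follows. ∎

### B Proof of Lemma 2

All limits in this proof are as $L\to\infty$.

**Step 1: The zero-sum vectors.** Since $\Delta<0$, there is $\eta\in(0,1)$ such that, for every $\omega\in\{-1,0,1\}^N$, we can choose planar vectors with
$$|v_n(\omega)|=(1+\omega_n\eta)\sigma_n,\qquad\sum_nv_n(\omega)=0 .$$
Let $G$ be a standard planar Gaussian vector. Put $F=\{|G|\le1\}$ and $G_n=\langle G,v_n(0)\rangle$. Then $\sum_nG_n=0$, and $|G_n|\le\sigma_n$ on $F$.

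Let $\psi_n(z)$ be the quantile of $\mu_n$ at level $\mathcal N(z/\sigma_n)$, and put $\xi_n=\psi_n(G_n)\sim\mu_n$. The function $\psi_n$ is nondecreasing. By the central limit theorem, $\psi_n(z)\to z$ for every $z$. Also, $E[e^{a\xi_n}]\to e^{a^2\sigma_n^2/2}$ for every real $a$. By Hölder's inequality, for all large $L$,
$$E\big[e^{2\sum_m|\xi_m|}\big]\le C. \tag{4}$$

We correct the $\xi_n$ so that they sum to zero without changing their lower tails. Define
$$R_n=-(\xi_n)_-+\frac{(G_n)_+}{\sum_m(G_m)_+}\sum_m(\xi_m)_- .$$
Then $\sum_nR_n=0$ and $|R_n|\le\sum_m(\xi_m)_-$. Since $\sum_m(G_m)_+=\sum_m(G_m)_-$, we have $R_n\to G_n$ almost surely, and in $L^1$ by (4). Moreover,
$$(x-R_n)_+=(x-\xi_n)_+\qquad\text{for }x\le\min(\psi_n(0),0). \tag{5}$$
Indeed, if $G_n\le0$, then $R_n=\min(\xi_n,0)$. If $G_n>0$, both $R_n$ and $\xi_n$ are at least $\min(\psi_n(0),0)$, and both sides vanish.

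Put $c_n=-E[R_n;F^c]/P(F)$. Then $\sum_nc_n=0$ and $c_n\to0$. For $\omega\in\{-1,1\}^N$, the variables
$$(\langle G,v_n(\omega)\rangle+c_n)1_F+R_n1_{F^c},\qquad n=1,\dots,N,$$
have mean zero and sum zero. The law of $G$ restricted to $F$ is rotation invariant. So the $n$th variable has the same law as
$$U_n^\pm=((1\pm\eta)G_n+c_n)1_F+R_n1_{F^c},$$
with the sign given by $\omega_n$. Let $\nu_n^\pm$ be the law of $U_n^\pm$. This proves (a).

**Step 2: A positivity property.** Fix $n$, and define
$$a^\pm(x)=\pm E\big[(x-U_n^\pm)_+-(x-\xi_n)_+\big],\qquad b^\pm(x)=\int_{-\infty}^xe^{y-x}a^\pm(y)\,dy .$$
We show that, for large $L$, both $b^+$ and $b^-$ are nonnegative and not identically zero.

Let $h(r,x)=E[(x-rG_n)_+;F]$ for $r>0$. By $L^1$ convergence, $a^\pm$ converges uniformly to
$$a_\infty^\pm(x)=\pm[h(1\pm\eta,x)-h(1,x)].$$
By symmetry of $G_n$ on $F$,
$$\partial_rh(r,x)=E\big[|G_n|;\,F\cap\{rG_n<-|x|\}\big].$$
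This is nonnegative, and it is positive when $|x|<r\sigma_n$. Put $x^\pm=-(1\pm\eta/2)\sigma_n$. Then $a_\infty^\pm$ is continuous, nonnegative, and strictly positive on $[x^\pm,0]$.

For large $L$, we treat three ranges of $x$.

*The range $x\le x^\pm$.* By (5), the event $F^c$ contributes nothing to $a^\pm(x)$. On $F$, we have $\xi_n\ge\psi_n(-\sigma_n)>x^+$. Hence, for $x\le x^+$,
$$a^+(x)=E[(x-U_n^+)_+;F]\ge0.$$
On $F$, we also have $U_n^-\ge-(1-\eta)\sigma_n+c_n>x^-$. Hence, for $x\le x^-$,
$$a^-(x)=E[(x-\xi_n)_+;F]\ge0 .$$

*The range $x^\pm\le x\le0$.* Uniform convergence gives $a^\pm(x)\ge c>0$, with $c$ independent of $L$.

*The range $x\ge0$.* Since $U_n^\pm$ and $\xi_n$ have equal means,
$$a^\pm(x)=\pm E\big[(U_n^\pm-x)_+-(\xi_n-x)_+\big].$$
By (4), $|a^\pm(x)|\le Ce^{-2x}$ uniformly in large $L$. Since $a^\pm_\infty\ge0$, dominated convergence gives $\int_0^\infty e^y(a^\pm(y))_-\,dy\to0$.

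For large $L$, the positive contribution of the second range to $\int e^ya^\pm(y)\,dy$ exceeds the whole negative contribution of the third. Thus $b^\pm\ge0$ everywhere and $b^\pm(0)>0$.

**Step 3: The bucket laws.** Fix $L$ large enough for every class. The variables $\xi_n$ and $U_n^\pm$ are bounded below, so $a^\pm$ and $b^\pm$ vanish on a left half-line. Also, $b^\pm(x)\le Ce^{-x}$.

In the sense of distributions, $(a^\pm)''=\pm(\nu_n^\pm-\mu_n)$. With $f(x)=e^{-x}1_{\{x\ge0\}}$, we have $b^\pm=f*a^\pm$. Therefore
$$b^-*(\nu_n^+-\mu_n)=(f*a^-*a^+)''=b^+*(\mu_n-\nu_n^-). \tag{6}$$
Let $\pi_n^+$ have density $b^-/m$ and let $\pi_n^-$ have density $b^+/m$, where $m=\int(b^++b^-)$. Then (b) holds, and (6) rearranges to (c). Translating both measures by the same amount preserves (b) and (c) and places them on $[0,\infty)$. ∎

### C Proof of Lemma 3

We build $\Phi_K$ by averaging along a binary tree, with a small concave perturbation at each node. Each level then contributes a fixed amount to the expected sum of third derivatives. The weights that arise play a role similar to that of Riesz products in Halász's method for discrepancy lower bounds [15]. The final step is a Lindeberg-type interpolation.

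**Step 1: The function.** Let
$$g(u)=-\int_0^u\mathcal N(y-1)\,dy .$$
This function is concave, and its first four derivatives are bounded by $1$ in absolute value. For a standard normal variable $G$, define $\gamma$ by
$$\tfrac14E\big[g'''(G/\sqrt3)\big]=-3\gamma. \tag{7}$$
Then $\gamma>0$. Indeed, $g'''(u)=(u-1)\mathcal N'(u-1)$, and $\mathcal N'(u-1)e^{-3u^2/2}$ is proportional to a normal density with mean $1/4$.

Let $\eta\in(0,1/10]$ be a small absolute constant, fixed in Step 4. Define $\Phi_J(z)$ for the dyadic blocks $J$ of $\{1,\dots,2^K\}$ recursively. For singletons, $\Phi_{\{i\}}=z_i$. If $J$ has size $\ell\ge2$, left half $J'$ and right half $J''$, put
$$H_J=\Phi_{J''}-\Phi_{J'},\qquad u_J=\frac{H_J}{\sqrt\ell},\qquad\Phi_J=\frac{\Phi_{J'}+\Phi_{J''}}2+\eta\sqrt\ell\,g(u_J).$$
Let $\Phi=\Phi_K$ be the function attached to the whole set.

The partial derivatives of $\Phi_J$ with respect to $\Phi_{J'}$ and $\Phi_{J''}$ are
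$$p_{J'}=\tfrac12-\eta g'(u_J),\qquad p_{J''}=\tfrac12+\eta g'(u_J).$$
They lie in $[0.4,0.6]$ and sum to one. By induction, every $\Phi_J$ is admissible. In particular, it is $1$-Lipschitz in the maximum norm.

Let $w_J$ be the product of the factors $p$ along the path from the root to $J$. For each dyadic size $\ell$,
$$\sum_{|J|=\ell}w_J=1. \tag{8}$$

**Step 2: Derivatives.** Write $z_i=x_1+\dots+x_i$, regard all functions as functions of $x$, and let $\partial_i=\partial/\partial x_i$. In Steps 2 and 3, all constants are absolute.

We have $0\le\partial_i\Phi_J\le1$. This derivative equals $1$ when $i$ is to the left of $J$, and $0$ when $i$ is to the right. Hence $H_J$ depends only on $(x_i)_{i\in J}$, and $|\partial_iH_J|\le1$.

Let $i\in J$, and let $J_i$ be the half of $J$ containing $i$. For $r\ge2$, we have $\partial_i^rH_J=\pm\partial_i^r\Phi_{J_i}$. Write $h_r=\partial_i^rH_J$, and evaluate the derivatives of $g$ at $u_J$. The chain rule gives
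$$\begin{aligned}
\partial_i^2\Phi_J&=p_{J_i}\partial_i^2\Phi_{J_i}+\eta\ell^{-1/2}g''h_1^2,\\
\partial_i^3\Phi_J&=p_{J_i}\partial_i^3\Phi_{J_i}+\eta\big[\ell^{-1}g'''h_1^3+3\ell^{-1/2}g''h_1h_2\big],\\
\partial_i^4\Phi_J&=p_{J_i}\partial_i^4\Phi_{J_i}+\eta\big[\ell^{-3/2}g''''h_1^4+6\ell^{-1}g'''h_1^2h_2+\ell^{-1/2}g''(3h_2^2+4h_1h_3)\big].
\end{aligned}$$
Since $0.6\cdot2^{1/2}<0.6\cdot2^{2/3}<1$, induction gives
$$|\partial_i^2\Phi_J|\le7\eta\ell^{-1/2},\qquad|\partial_i^3\Phi_J|\le C\ell^{-2/3}.$$
The bracket in the fourth-derivative recursion is therefore at most $C\ell^{-7/6}$ in absolute value. Unrolling the last two recursions yields
$$|\partial_i^4\Phi|\le C\sum_{J\ni i}w_J|J|^{-7/6},\qquad\sum_i\partial_i^3\Phi=\eta\sum_{|J|\ge2}w_J\Gamma_J . \tag{9}$$
Here $\Gamma_J$ is the sum over $i\in J$ of the bracket in the third-derivative recursion. It depends only on $(x_i)_{i\in J}$ and satisfies
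$$|\Gamma_J|\le C,\qquad\Big|\Gamma_J-g'''(u_J)\,\frac1\ell\sum_{i\in J}(\partial_iH_J)^3\Big|\le C\eta . \tag{10}$$

**Step 3: Stability of the weights.** Suppose that the partial sums of $x$ and $\tilde x$ differ by at most $r\sqrt{|J|}$. At the ancestor of $J$ of size $2^j|J|$, the value of $u$ changes by at most $2r2^{-j/2}$. The logarithm of the corresponding factor $p$ changes by at most $C\eta\min(1,r2^{-j/2})$. Summing over $j\ge1$ gives, for an absolute constant $C_0$,
$$(2+r)^{-C_0\eta}\le\frac{w_J(\tilde x)}{w_J(x)}\le(2+r)^{C_0\eta}. \tag{11}$$

We require $C_0\eta\le1$. Let $e_i$ be the $i$th coordinate vector. By (8), (9) and (11), for all $x$ and $y$,
$$\sum_i\sup_{|y'|\le|y|}|\partial_i^4\Phi(x+y'e_i)|\le C(2+|y|)\sum_{k\ge0}2^{-k/6}\le C(2+|y|). \tag{12}$$

**Step 4: The expected third derivatives.** For $t\in[0,1]$, let the $x_i$ be i.i.d. centered compound Poisson variables with Lévy measure $t\Pi+(1-t)\Pi'$. They have variance one, and their third absolute moments are bounded uniformly in $t$.

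Let a superscript $0$ denote the case $\eta=0$. Then $\Phi_J^0$ is the average of $z$ over $J$, and $H_J^0$ is linear in $x$. Its coefficient at the $j$th site of $J$ is $2\min(j-1,\ell-j+1)/\ell$. As $\ell\to\infty$, the average square of these coefficients tends to $1/3$, and their average cube tends to $1/4$. By the Berry–Esseen theorem, $u_J^0$ converges in law to $G/\sqrt3$, uniformly in $t$.

The recursion for $\Phi_J$ gives, for $i\in J$,
$$|\partial_i(\Phi_J-\Phi_J^0)|\le\tfrac12|\partial_i(\Phi_{J_i}-\Phi_{J_i}^0)|+\eta .$$
Hence this quantity is at most $2\eta$, and so is $|\partial_i(H_J-H_J^0)|$. The variable
$$H_J-H_J^0=(\Phi_{J''}-\Phi_{J''}^0)-(\Phi_{J'}-\Phi_{J'}^0)$$
has mean zero, because the two terms have the same law. By the Efron–Stein inequality, its variance is at most $4\eta^2\ell$. Thus $E|u_J-u_J^0|\le2\eta$.

Combining these estimates with (7) and (10) gives
$$E[\Gamma_J]\le-3\gamma+C\eta+o(1)\qquad(\ell\to\infty),$$
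where $C$ is absolute and the $o(1)$ term is uniform in $t$. If $\eta$ is small enough, there is therefore $\ell_0=\ell_0(\Pi,\Pi')$ such that $E[\Gamma_J]\le-2\gamma$ whenever $\ell\ge\ell_0$.

It remains to control the dependence between $w_J$ and $\Gamma_J$. Let $\tilde w_J$ be $w_J$ evaluated after setting $x_i=0$ for all $i\in J$. It is independent of $(x_i)_{i\in J}$. Inequality (11) applies with
$$r=\ell^{-1/2}\max_{j\in J}\Big|\sum_{i\in J,\,i\le j}x_i\Big| ,$$
and Doob's inequality gives $E[r]\le2$. Put $\Lambda=(2+r)^{C_0\eta}$. Then $|w_J-\tilde w_J|\le(\Lambda-1)\tilde w_J$, and Jensen's inequality gives $E[\Lambda]\le4^{C_0\eta}\le4$. In particular, $E[w_J]\le4E[\tilde w_J]$.

For $\ell\ge\ell_0$, it follows that
$$E[w_J\Gamma_J]\le E[\tilde w_J]\big(-2\gamma+C(4^{C_0\eta}-1)\big)\le-\gamma E[\tilde w_J]\le-\frac\gamma4E[w_J],$$
again provided that $\eta$ is small enough. Every restriction on $\eta$ has involved only absolute constants, and we now fix it.

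By (8) and (10), the levels with $\ell<\ell_0$ contribute a bounded amount to (9). Hence, uniformly in $t$,
$$\sum_iE[\partial_i^3\Phi]\le-\frac{\eta\gamma}4K+C, \tag{13}$$
where $C$ now depends on $\Pi$ and $\Pi'$.

**Step 5: Interpolation.** Let $f(t)=E[\Phi]$ under the law of Step 4, so that $f(1)=E[\Phi_K(Z)]$ and $f(0)=E[\Phi_K(Z')]$. The function $\Phi$ is smooth and Lipschitz. Differentiating the compound Poisson law in $t$ gives
$$f'(t)=\sum_iE\int\big[\Phi(x+ye_i)-\Phi(x)-y\,\partial_i\Phi(x)\big]\,(\Pi-\Pi')(dy).$$

Expand the bracket by Taylor's formula. The second-order terms cancel because $\Pi$ and $\Pi'$ have equal second moments. By (12), the total fourth-order remainder is at most $C\int y^4(2+|y|)\,(\Pi+\Pi')(dy)$, which is finite and independent of $K$.

Put $\kappa=\int y^3(\Pi-\Pi')(dy)>0$. Then (13) gives
$$f'(t)\le\frac\kappa6\sum_iE[\partial_i^3\Phi]+C\le-\frac{\kappa\eta\gamma}{24}K+C .$$
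Integrating over $[0,1]$ proves the lemma. ∎
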